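# OPTIMAL CONTROL OF STATE-CONSTRAINED INDUCTION HEATING WITH NONLOCAL RADIATION AND MEASURABLE MATERIAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary three-dimensional induction heating problem with nonlocal radiation, $n$ voltages as controls, and pointwise bounds on the temperature. Druet, Klein, Sprekels, Tröltzsch, and Yousept derived first order conditions for it assuming $\mathcal C^1$ material interfaces, temperature-independent electromagnetic coefficients, and a linearized Slater condition. We admit bounded, uniformly positive definite coefficient matrices that are only measurable in space and continuously differentiable in the temperature. The furnace, its cavity, and the mutually separated conducting bodies are Lipschitz, but the materials inside them may form arbitrary junctions. We prove that states exist for all voltages, that temperatures are Hölder continuous, and that every local solution satisfies a Fritz John system with adjoint states in weighted Sobolev spaces. If the electromagnetic coefficients do not depend on the temperature, the state is unique and depends differentiably on the control. In that case, for almost every shift of the temperature bounds, all local solutions satisfy the Karush–Kuhn–Tucker system without a constraint qualification. For temperature-dependent electromagnetic coefficients, the last conclusion holds for an open dense set of nonnegative background heat sources, provided all coefficients are of class $\mathcal C^{n+1}$ in the temperature.

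**Key words.** optimal control, induction heating, time-harmonic Maxwell equations, nonlocal radiation, state constraints, measurable coefficients, Morrey spaces, optimality conditions

**AMS subject classifications.** 49K20, 35Q61, 35R05

## 1. Introduction

A crystal growth furnace is assembled from many materials, is heated by induction coils, and transports heat by radiation across inner cavities. The coil voltages should produce a desired temperature gradient while keeping the temperature between given bounds. Control problems with nonlocal radiation were first analyzed in [MPT06], and state constraints were added in [MY09]. Druet, Klein, Sprekels, Tröltzsch, and Yousept [DKSTY11] included Maxwell's equations and a temperature-dependent heat conductivity. They proved well-posedness, differentiability of the control-to-state operator, and first order optimality conditions.

Their analysis rests on $W^{1,q}$ regularity with $q>3$ [ERS07]. It requires $\mathcal C^1$ interfaces, so that three materials never meet, and they point out that this excludes realistic furnaces [DKSTY11, Remark 2.1]. The restriction cannot be lifted within the same method. Along an edge where four materials meet, solutions of $\operatorname{div}(\kappa\nabla y)=0$ can behave like an arbitrarily small positive power of the distance to the edge [Kel74].

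Among related contributions, Yousept [You10] treated a temperature-dependent electrical conductivity under conditions that guarantee solvability of the linearized system. A time-dependent heat equation was considered in [TY12]. For the three-dimensional thermistor problem, Meinlschmidt, Meyer, and Rehberg [MMR17] allowed nonsmooth data but assumed $W^{1,q}$ regularity with $q>3$. Vexler [Vex26] recently handled singular linearizations of a semilinear equation by unique continuation, a tool that is not available for measurable leading coefficients.

**Problem formulation.** Let $\Omega$ be the furnace, $\Gamma=\partial\Omega$, and let $\Sigma$ be the boundary of its transparent cavity. The temperature $y$ solves

$$
\begin{cases}
-\operatorname{div}(\kappa(x,y)\nabla y)=\tfrac12\, r(x,y)\operatorname{curl}H\cdot\operatorname{curl}H+h&\text{in }\Omega\setminus\Sigma,\\
[-\kappa(x,y)\nabla y\cdot\vec n]=G(\sigma|y|^3y),\quad [y]=0&\text{on }\Sigma,\\
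\kappa(x,y)\nabla y\cdot\vec n+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&\text{on }\Gamma.
\end{cases}\tag{1.1}
$$

Here $\kappa$ is the heat conductivity, $r$ the electrical resistivity, $\sigma>0$ the radiation constant, $\varepsilon$ the emissivity, $y_0$ the external temperature, $G$ the nonlocal radiation operator, and $h\ge0$ a background heat source. For complex vectors, $a\cdot b:=\operatorname{Re}\sum_k a_k\overline{b_k}$.

The electromagnetic fields live in a larger domain $O$, in which $O_c$ is occupied by conductors. Their amplitudes at the frequency $\omega>0$ satisfy

$$
\begin{cases}
i\omega\mu(x,y)H+\operatorname{curl}E=0&\text{in }O,\\
r(x,y)\operatorname{curl}H=E+\sum_{j=1}^n u_je_j&\text{in }O_c,\\
\operatorname{curl}H=0&\text{in }O\setminus O_c,\\
E\times\vec n=0&\text{on }\partial O.
\end{cases}\tag{1.2}
$$

Here $\mu$ is the permeability, and $e_j$ is the field impressed by a unit voltage in the $j$th coil. We speak of *one-way coupling* if $r$ and $\mu$ do not depend on $y$. The model of [DKSTY11] is the case of one-way coupling with $h=0$ and $e_j=rv_j$, where the $v_j$ are the coil currents used there.

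**Optimal control problem.** Let $z\in L^2(\Omega)^3$, $H_d\in L^2(O;\mathbb C^3)$, $\rho\ge0$, $\beta>0$, $y_a,y_b\in\mathcal C(\overline\Omega)$, and $\mathcal U_{ad}=[u_a,u_b]^n$ with real $u_a\le u_b$. For $t\in\mathbb R$ we consider

$$
(\mathrm P_t)\qquad\text{minimize }J(u,H,y):=\frac12\int_\Omega|\nabla y-z|^2+\frac\rho2\int_O|H-H_d|^2+\frac\beta2|u|^2
$$

subject to (1.1)–(1.2) and

$$
u\in\mathcal U_{ad},\qquad y_a-t\le y\le y_b+t\quad\text{in }\overline\Omega.\tag{1.3}
$$

Our results extend the optimality theorem [DKSTY11, Theorem 5.5] in three directions. We assume bounded, uniformly positive definite coefficients that are $\mathcal C^1$ in $y$. We also assume that $O$, $\Omega$, the cavity, and the conducting bodies are Lipschitz, the latter being separated from each other and from $\partial O$.

1. *No regularity of the material interfaces is needed.* The coefficients may be anisotropic and merely measurable in $x$. For one-way coupling, the state is still unique and differentiable with respect to $u$. The optimality system of [DKSTY11] remains valid, with an adjoint state in $W^{1,s}(\Omega)$ for all $s<3/2$ (Corollary 5.5).
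2. *The Slater condition can almost always be dropped.* For one-way coupling and almost every $t$, every local solution of $(\mathrm P_t)$ has Lagrange multipliers. The exceptional set can be nonempty (Remark 5.7).
3. *Both $r$ and $\mu$ may depend on the temperature,* without smallness of the voltages or invertibility of the linearization. A Fritz John system then always holds (Theorem 5.4). If the coefficients are $\mathcal C^{n+1}$ in $y$, the conclusion of item 2 holds for an open dense set of sources $h\ge0$ (Corollary 5.6). We do not claim that this set contains $h=0$, or that the state is unique in this case.

The proofs replace $L^q$ by $L^2$ spaces whose weights are Riesz potentials of measures. The state belongs to all these spaces at once, and the Joule term acts boundedly on them. The adjoint state belongs to the dual of one of them, selected by the multipliers.

Several ingredients have earlier sources. Morrey estimates for Maxwell's equations by reduction to a scalar equation appear in [KK11]; see also [Alb18]. Morrey–Campanato spaces were used for linear theory and for the implicit function theorem with nonsmooth data in [GR01, GR06]. Weighted descriptions of their preduals are given in [AX04]. Item 2 localizes the calmness argument of Clarke [Cla76], which was used for state constraints in [BC95]. Item 3 uses transversality in the manner of [ST79].

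Section 2 contains the notation and assumptions. Sections 3 and 4 treat the state equation and its linearization, and section 5 the control problem. The weighted estimates and the maximum principles are proved in two appendices.

## 2. General assumptions and notation

### 2.1. Notation

All spaces are regarded as real. The energy spaces are $V_T:=H^1(\Omega)$ and

$$
V_M:=\{H\in L^2(O;\mathbb C^3):\ \operatorname{curl}H\in L^2(O;\mathbb C^3),\ \operatorname{curl}H=0\text{ a.e. in }O\setminus O_c\}.
$$

We put $\mathcal Dv=(v,\nabla v)$ for scalar functions and $\mathcal DH=(H,\operatorname{curl}H)$ for fields. The index $\bullet$ stands for $M$ or $T$, and unlabeled integrals extend over $O$ or $\Omega$ accordingly.

For $1<\lambda<2$, let $\mathcal W$ be the convex set of weights

$$
w(x)=\int|x-\xi|^{-\lambda}\,dm(\xi),\qquad m\text{ a Borel probability measure on }\overline O.
$$

They are uniformly bounded from below on $O$, and they are bounded in $L^s(O)$ for $s<3/\lambda$. We write $\|F\|_w^2=\int|F|^2w$. For a pair $\mathbf F=(F_0,F)$ we write $\|\mathbf F\|_w^2=\|F_0\|_{L^2}^2+\|F\|_w^2$. The same notation is used with $1/w$ in place of $w$. Hölder's inequality gives

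$$
\|F\|_{L^s}\le C\|F\|_{1/w}\qquad\text{for }1\le s<6/(3+\lambda).\tag{2.1}
$$

Let $\mathcal K\subset L^2$ be the closure of the bounded fields in the norm

$$
\|F\|_{\mathcal K}^2:=\sup_{w\in\mathcal W}\|F\|_w^2=\sup_{\xi\in\overline O}\int|F|^2|x-\xi|^{-\lambda}\,dx .
$$

We use three elementary properties of this space.

- **(K1)** If $\lambda<3(1-2/q)$, then $L^q\hookrightarrow\mathcal K$ by Hölder's inequality. In particular, $L^6\hookrightarrow\mathcal K$.
- **(K2)** If the norm of $F$ formed with some $\lambda'>\lambda$ is finite, then $F\in\mathcal K$. Indeed, $F_k=F\chi_{\{|F|\le k\}}$ satisfies $\|F-F_k\|^2_{\mathcal K}\le C\varrho^{\lambda'-\lambda}+\varrho^{-\lambda}\|F-F_k\|_{L^2}^2$ for every $\varrho>0$.
- **(K3)** Bounded functions act boundedly on $\mathcal K$. If $g_k$ is bounded in $L^\infty$ and $g_k\to0$ a.e., then $g_kF\to0$ in $\mathcal K$ for each $F\in\mathcal K$. This follows from (K1) for bounded $F$, and by density in general.

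The *state spaces* are the Banach spaces

$$
X_\bullet:=\{v\in V_\bullet:\ \mathcal Dv\in L^2\times\mathcal K\}.
$$

For $v\in X_T$ we have $\int_{\Omega\cap B_R(\xi)}|\nabla v|^2\le R^\lambda\|\nabla v\|_{\mathcal K}^2$. Morrey's Dirichlet growth theorem on a Lipschitz domain therefore gives

$$
X_T\hookrightarrow\mathcal C^{0,(\lambda-1)/2}(\overline\Omega).\tag{2.2}
$$

In particular, $X_T$ is compactly embedded in $\mathcal C(\overline\Omega)$.

A pair $\mathbf F\in L^2\times L^2$ acts on $V_\bullet$ by $\phi\mapsto\int\mathbf F\cdot\mathcal D\phi$. The *data space* $Y_\bullet\subset V_\bullet^*$ consists of the functionals represented by pairs in $L^2\times\mathcal K$, with the quotient norm.

The *adjoint space* $P_\bullet$ consists of all $p$ with $\mathcal Dp\in L^2\times L^1$ such that

$$
\|\mathcal D(p-p_k)\|_{1/w}\to0\quad\text{for some }w\in\mathcal W\text{ and some sequence }p_k\in V_\bullet .
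$$

It is a vector space because $\mathcal W$ is convex. For $\mathbf F\in L^2\times\mathcal K$, the number $\int\mathbf F\cdot\mathcal Dp=\lim\int\mathbf F\cdot\mathcal Dp_k$ depends only on the functional represented by $\mathbf F$. In this way $P_\bullet$ is a subspace of $Y_\bullet^*$. Finally, $X:=X_M\times X_T$ and $Y:=Y_M\times Y_T$.

### 2.2. Main assumptions on the data

**(A1) Assumption on the geometry.** The sets $\Omega\subset O\subset\mathbb R^3$ are bounded Lipschitz domains. We have $\Sigma=\partial\Omega_0$ for a Lipschitz domain $\Omega_0$ with $\overline{\Omega_0}\subset\Omega$. The set $O_c$ is a finite union of Lipschitz domains whose closures are pairwise disjoint and contained in $O$.

**(A2) Assumption on the coefficients and sources.** Fix $\Lambda\ge1$. A measurable field of real symmetric $3\times3$ matrices is *admissible* if its eigenvalues lie in $[1/\Lambda,\Lambda]$. The coefficients $\kappa(\cdot,y)$ on $\Omega$ and $r(\cdot,y),\mu(\cdot,y)$ on $O$ are admissible for each $y\in\mathbb R$. They are Lipschitz in $y$ on bounded intervals, uniformly in $x$, and they do not depend on $y$ outside $\Omega$. The values of $r$ outside $O_c$ are irrelevant. Moreover, $e_j\in L^q(O;\mathbb C^3)$ for some $q\in(3,6]$, and $h\in L^\infty_+:=\{h\in L^\infty(\Omega):h\ge0\}$.

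**(A3) Assumption on the radiation.** We have $\varepsilon,y_0\in L^\infty(\Gamma)$ with $\varepsilon\ge\varepsilon_l>0$ and $y_0\ge\theta_0>0$. Further, $G=I-\mathbb H$, where $\mathbb H$ is bounded, self-adjoint, and positivity preserving on $L^2(\Sigma)$, and $\mathbb H1=1$. In particular, $\mathbb H$ is a contraction on $L^\infty(\Sigma)$.

Lemma A.1 provides a number $\lambda_0\in(1,3(1-2/q)]$ that depends only on the geometry, $\Lambda$, and $q$. We fix $\lambda\in(1,\lambda_0)$.

*Remark 2.1.* The diffuse-gray radiation operator satisfies (A3) if $\Sigma$ is piecewise $\mathcal C^1$ and the emissivity on $\Sigma$ is measurable with values in $[\varepsilon_l,1]$ [DKSTY11, Lemma B.2]. Polyhedral cavities are thus included. A component of $O_c$ may consist of any number of materials and may have any topology. The separation of $O_c$ from $\partial O$ ensures that no current leaves a conductor, a property also used in [DKSTY11, Lemma A.3].

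## 3. State equation

We define $\mathcal A=(\mathcal A_M,\mathcal A_T)$ and $\mathcal E$ by

$$
\begin{aligned}
\langle\mathcal A_M(H,y),\psi\rangle&:=\int_O i\omega\mu(\cdot,y)H\cdot\psi+r(\cdot,y)\operatorname{curl}H\cdot\operatorname{curl}\psi,\\
\langle\mathcal A_T(H,y),\phi\rangle&:=\int_\Omega\kappa(\cdot,y)\nabla y\cdot\nabla\phi+\int_\Sigma G(\sigma|y|^3y)\phi+\int_\Gamma\varepsilon\sigma(|y|^3y-y_0^4)\phi\\
&\qquad-\frac12\int_\Omega\phi\; r(\cdot,y)\operatorname{curl}H\cdot\operatorname{curl}H,\\
\langle\mathcal Eu,\psi\rangle&:=\sum_{j=1}^nu_j\int_Oe_j\cdot\operatorname{curl}\psi .
\end{aligned}
$$

**Definition 3.1** (weak solution). A pair $(H,y)\in V_M\times(V_T\cap L^\infty(\Omega))$ is a *weak solution* of (1.1)–(1.2) if

$$
\langle\mathcal A_M(H,y),\psi\rangle=\langle\mathcal Eu,\psi\rangle,\qquad\langle\mathcal A_T(H,y),\phi\rangle=\int_\Omega h\phi\qquad\forall\,\psi\in V_M,\ \phi\in\mathcal C^1(\overline\Omega).
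$$

Replacing $\psi$ by $i\psi$ recovers the complex form of the first equation, so the solutions in [DKSTY11] are weak solutions in this sense.

By (K1), (K3), and Lemma A.2, $\mathcal A$ maps $X$ into $Y$, and $\mathcal Eu\in Y_M$. We identify $\mathcal Eu$ and $h$ with the elements $(\mathcal Eu,0)$ and $(0,h)$ of $Y$. For $\mathbf x=(H,y)\in X$, the state equation then reads

$$
\mathcal A(\mathbf x)=\mathcal Eu+h.\tag{3.1}
$$

**Theorem 3.2.** *Let (A1)–(A3) hold.*

(i) *For each $u\in\mathbb R^n$ and $h\in L_+^\infty$ there is a weak solution. Every weak solution belongs to $X$, so that $y$ is Hölder continuous on $\overline\Omega$, and*

$$
\theta_0\le y\le\|y_0\|_{L^\infty(\Gamma)}+C(|u|^2+\|h\|_{L^\infty}).\tag{3.2}
$$

(ii) *If $(u,h)$ ranges over a compact subset of $\mathbb R^n\times L^\infty_+$, the triples $(\mathbf x,u,h)$ satisfying (3.1) form a compact subset of $X\times\mathbb R^n\times L^\infty(\Omega)$.*

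(iii) *For one-way coupling, the weak solution is unique.*

The proof uses two lemmas. For admissible $A$, $r$, and $\mu$, put

$$
\langle Lv,\phi\rangle:=\int_\Omega A\nabla v\cdot\nabla\phi+v\phi,\qquad\langle MH,\psi\rangle:=\int_Oi\omega\mu H\cdot\psi+r\operatorname{curl}H\cdot\operatorname{curl}\psi .
$$

**Lemma 3.3.** *Let $B=L$ or $B=M$. Then $B:V_\bullet\to V_\bullet^*$ is an isomorphism, and $Bv=\mathbf F$ implies*

$$
\|\mathcal Dv\|_w\le C\|\mathbf F\|_w\qquad\forall\,w\in\mathcal W.\tag{3.3}
$$

*Moreover, $B:X_\bullet\to Y_\bullet$ is an isomorphism. All bounds are uniform over admissible coefficients.*

*Proof.* The form of $L$ is coercive. For $M$ we have

$$
\langle MH,(1+i)H\rangle=\int_O\omega\mu H\cdot H+r\operatorname{curl}H\cdot\operatorname{curl}H .
$$

The Lax–Milgram lemma gives the first assertion and the bound $\|\mathcal Dv\|_{L^2}\le C\|\mathbf F\|_{L^2}\le C\|\mathbf F\|_w$.

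Let $Lv=(F_0,F)$. The function $F_0-v$ has mean value zero. By the Sobolev–Poincaré inequality,

$$
\Big|\int(F_0-v)\phi\Big|\le C\|\mathbf F\|_{L^2}\|\nabla\phi\|_{L^{6/5}} .
$$

The Hahn–Banach theorem yields $F'$ with $\int(F_0-v)\phi=\int F'\cdot\nabla\phi$ and $\|F'\|_{L^6}\le C\|\mathbf F\|_{L^2}$. Lemma A.1, applied with $F+F'$, and (K1) prove (3.3).

Now let $MH=(F_0,F)$, and let $D$ be a component of $O_c$. Testing with $\psi\in\mathcal C_c^\infty(D;\mathbb C^3)$ gives

$$
\operatorname{curl}(r\operatorname{curl}H-F)=F_0-i\omega\mu H\quad\text{in }D.
$$

On a bounded Lipschitz domain, every $L^2$ field with curl in $L^2$ is the sum of an $H^1$ field and the gradient of an $H^1$ function, with the corresponding norm estimate [CM10, Theorem 1.1 and section 4]. Hence

$$
r\operatorname{curl}H-F=W+\nabla\varphi\quad\text{in }D,\qquad\|W\|_{L^6(D)}\le C\|\mathbf F\|_{L^2}.
$$

Every $\phi\in H^1(D)$ has an extension in $H^1_0(O)$ that vanishes on the other components of $O_c$. Since $\operatorname{curl}H=0$ outside $O_c$, it follows that $\int_D\operatorname{curl}H\cdot\nabla\phi=0$. The same holds for complex $\phi$. Therefore

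$$
\int_Dr^{-1}\nabla\varphi\cdot\nabla\phi=-\int_Dr^{-1}(W+F)\cdot\nabla\phi\qquad\forall\,\phi\in H^1(D;\mathbb C).
$$

Lemma A.1, applied to the real and imaginary parts, and (K1) give (3.3) for $M$.

Clearly $B$ maps $X_\bullet$ boundedly into $Y_\bullet$. Conversely, if $F$ is bounded, then (3.3) with an exponent $\lambda'\in(\lambda,\lambda_0)$ and (K2) show that $B^{-1}\mathbf F\in X_\bullet$. The general case follows by density and (3.3). ∎

For $\theta\in\mathcal C(\overline\Omega)$, let $L_\theta$ and $M_\theta$ be formed with $\kappa(\cdot,\theta)$, $r(\cdot,\theta)$, and $\mu(\cdot,\theta)$. Put

$$
H_\theta:=M_\theta^{-1}\mathcal Eu,\qquad f_\theta:=\tfrac12r(\cdot,\theta)\operatorname{curl}H_\theta\cdot\operatorname{curl}H_\theta+h\ge0.
$$

Define $\mathcal T(\theta)\in X_T$ by

$$
\langle L_\theta\mathcal T(\theta),\phi\rangle=\int_\Omega(f_\theta+\theta)\phi-\int_\Sigma G(\sigma|\theta|^3\theta)\phi-\int_\Gamma\varepsilon\sigma(|\theta|^3\theta-y_0^4)\phi .
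$$

The right-hand side is in $Y_T$ by Lemma A.2. By (A2), the operators $L_\theta$ and $M_\theta$ depend continuously on $\theta$ in the operator norm. Thus the map $(\theta,u,h)\mapsto(H_\theta,\mathcal T(\theta))\in X$ is continuous, and it is bounded on bounded sets.

**Lemma 3.4.** *If $y=\tau\mathcal T(y)$ with $0<\tau\le1$, then $y\ge0$, and $y$ satisfies the upper bound in (3.2) with $C$ independent of $\tau$. If $\tau=1$, then $y\ge\theta_0$.*

*Proof.* With $f=f_y$, we have for all $\phi\in V_T$

$$
\int_\Omega\kappa\nabla y\cdot\nabla\phi+(1-\tau)\int_\Omega y\phi+\tau\int_\Sigma G(\sigma|y|^3y)\phi+\tau\int_\Gamma\varepsilon\sigma(|y|^3y-y_0^4)\phi=\tau\int_\Omega f\phi .
$$

Take $\phi=\min(y-s,0)$, where $s=0$ if $\tau<1$ and $s=\theta_0$ if $\tau=1$. By Lemma B.1, all terms on the left are nonnegative, while the right-hand side is nonpositive. Hence $\nabla\phi=0$ in $\Omega$ and $\phi=0$ on $\Gamma$. This proves the lower bounds.

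Next take $\phi_s=\max(y-s,0)$ with $s\ge s_0:=\|y_0\|_{L^\infty(\Gamma)}$. On $\Gamma$ we have $(y^4-y_0^4)\phi_s\ge4\theta_0^3\phi_s^2$. Lemma B.1 and Friedrichs' inequality give

$$
\|\phi_s\|_{H^1}^2\le C\int_\Omega f\phi_s\tag{3.4}
$$

uniformly in $\tau$, because $\tau\ge1/2$ or $1-\tau\ge1/2$. Put

$$
\mathfrak m(s):=\int_{\{y>s\}}f,\qquad N:=\sup_{\xi\in\overline O}\int_\Omega f|x-\xi|^{-\lambda}\,dx .
$$

Lemma 3.3 gives $N\le C(|u|^2+\|h\|_{L^\infty})$. By (3.4) and Lemma A.2(iv),

$$
(s'-s)\,\mathfrak m(s')\le\int_\Omega f\phi_s\le CN^{1/\lambda}\mathfrak m(s)^{2-1/\lambda}\qquad(s'>s\ge s_0).
$$

Since $2-1/\lambda>1$, Stampacchia's iteration lemma [KS80, Chapter II, Lemma B.1] yields $\mathfrak m(s_0+d)=0$ for some

$$
d\le CN^{1/\lambda}\mathfrak m(s_0)^{1-1/\lambda}\le CN .
$$

Then $\phi_{s_0+d}=0$ by (3.4). ∎

*Proof of Theorem 3.2.* (i) By (2.2), $\mathcal T$ is continuous and compact on $\mathcal C(\overline\Omega)$. Lemma 3.4 and Schaefer's theorem give a fixed point $y$, and $(H_y,y)$ is a weak solution.

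Conversely, let $(H,y)$ be any weak solution, and freeze the coefficients at $y$. Lemma 3.3 gives $H\in X_M$. By Lemma A.2, $Ly$ agrees on the dense set $\mathcal C^1(\overline\Omega)$ with an element of $Y_T$. Hence $y\in X_T$ and $y=\mathcal T(y)$, and Lemma 3.4 gives (3.2).

(ii) By (3.2) and $y=\mathcal T(y)$, the temperatures are bounded in $X_T$. Any sequence of triples thus has a subsequence along which $(y,u,h)$ converges in $\mathcal C(\overline\Omega)\times\mathbb R^n\times L^\infty$. Along it, $\mathbf x=(H_y,\mathcal T(y))$ converges in $X$ to a solution.

(iii) The field $H=M^{-1}\mathcal Eu$ is unique. The difference $v=y_1-y_2$ of two temperatures satisfies (B.1) with $f=0$ and

$$
A=\kappa(\cdot,y_1),\qquad b=\frac{\kappa(\cdot,y_1)-\kappa(\cdot,y_2)}{y_1-y_2}\nabla y_2,\qquad c=\sigma(y_1+y_2)(y_1^2+y_2^2).
$$

Here $b=0$ where $y_1=y_2$, and $c$ is multiplied by $\varepsilon$ on $\Gamma$. Lemma B.2, applied to $\pm v$, gives $v=0$. ∎

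**Corollary 3.5** (control-to-state operator). *Under (A1)–(A3) and one-way coupling, the solution operator $\mathcal S=(\mathcal S_1,\mathcal S_2):\mathbb R^n\to X$ is well defined and continuous. Moreover, $\mathcal S_1(u)=\sum_ju_jH_j$, where $H_j\in X_M$ is the field generated by $e_j$.*

## 4. Linearized equation

**(A4) Assumption on the differentiability.** For some integer $\ell\ge1$ and a.a. $x$, the coefficients $\kappa,r,\mu$ are of class $\mathcal C^\ell$ in $y$. Their derivatives up to order $\ell$ are bounded on bounded $y$-intervals, uniformly in $x$.

Unless stated otherwise, $\ell=1$. All solutions lie in the open set $X_+:=\{(H,y)\in X:\min y>0\}$. At a point $(H,y)\in X_+$, the coefficients and their derivatives $\kappa_y,r_y,\mu_y$ are evaluated at $(x,y(x))$, and we write $L=L_y$ and $M=M_y$.

**Theorem 4.1.** *Let (A1)–(A4) hold. Then $\mathcal A:X_+\to Y$ is of class $\mathcal C^\ell$, and each $\mathcal A'(\mathbf x)$ is a Fredholm operator of index zero. For one-way coupling, $\mathcal A'(\mathbf x)$ is an isomorphism and $\mathcal S$ is of class $\mathcal C^\ell$.*

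*Proof.* Let $a$ be one of the coefficients, and let $\mathbb X$ be $L^2$ or $\mathcal K$. We claim that $(y,F)\mapsto a(\cdot,y)F$ is $\mathcal C^\ell$ from $\mathcal C(\overline\Omega)\times\mathbb X$ to $\mathbb X$. If $v_k\to0$ uniformly, the functions

$$
g_k=\int_0^1|a_y(\cdot,y+sv_k)-a_y(\cdot,y)|\,ds
$$

are uniformly bounded and tend to zero a.e. By (K3), or by dominated convergence,

$$
\|(a(\cdot,y+v_k)-a(\cdot,y)-v_ka_y(\cdot,y))F\|_{\mathbb X}\le\|v_k\|_{L^\infty}\|g_kF\|_{\mathbb X}=o(\|v_k\|_{L^\infty}).
$$

Since $y\mapsto a(\cdot,y)\in L^\infty$ is locally Lipschitz, the derivative exists and equals

$$
(v,F')\mapsto v\,a_y(\cdot,y)F+a(\cdot,y)F'.
$$

By (K3) again, $(y,F)\mapsto a_y(\cdot,y)F$ is continuous, so the derivative is continuous in the operator norm. For $\ell>1$ we use induction: the claim applies to $a_y$ with $\ell-1$, and $y\mapsto a(\cdot,y)\in L^\infty$ is $\mathcal C^{\ell-1}$.

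The operator $\mathcal A$ is composed of these maps, of $y\mapsto y^4$, and of the bounded linear and bilinear maps of Lemma A.2. It is therefore $\mathcal C^\ell$, and

$$
\mathcal A'(\mathbf x)(\psi,v)=\big(M\psi,\ Lv-r\operatorname{curl}H\cdot\operatorname{curl}\psi\big)+\mathcal Rv,\tag{4.1}
$$

where, for $(Q,p)\in V_M\times V_T$,

$$
\begin{aligned}
\langle\mathcal Rv,(Q,p)\rangle={}&\int_\Omega v\Big(i\omega\mu_yH\cdot Q+r_y\operatorname{curl}H\cdot\big(\operatorname{curl}Q-\tfrac12p\operatorname{curl}H\big)+\kappa_y\nabla y\cdot\nabla p-p\Big)\\
&+4\int_\Sigma G(\sigma y^3v)p+4\int_\Gamma\varepsilon\sigma y^3vp .
\end{aligned}
$$

The first term in (4.1) is a triangular isomorphism by Lemmas 3.3 and A.2. The operator $\mathcal R$ is bounded from $\mathcal C(\overline\Omega)$ to $Y$, and hence compact on $X_T$. This proves the Fredholm property.

For one-way coupling, $\mathcal A'(\mathbf x)(\psi,v)=0$ implies $\psi=0$. Then $v$ satisfies (B.1) with $f=0$ and

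$$
A=\kappa,\qquad b=\kappa_y\nabla y\in\mathcal K,\qquad c=4\sigma y^3\ \text{on }\Sigma,\qquad c=4\varepsilon\sigma y^3\ \text{on }\Gamma.\tag{4.2}
$$

Lemma B.2 gives $v=0$. Thus $\mathcal A'(\mathbf x)$ is an isomorphism, and the implicit function theorem applies. ∎

Multipliers for (3.1) are at first only elements of $Y^*$. The next theorem shows that they are functions.

**Theorem 4.2** (adjoint states). *Let (A1)–(A4) hold and $\mathbf x\in X_+$. Suppose that $\pi\in Y^*$ satisfies*

$$
\langle\pi,\mathcal A'(\mathbf x)(\psi,v)\rangle=\int_OF_0\cdot\psi+\int_\Omega F\cdot\nabla v+\int_{\overline\Omega}v\,d\nu\qquad\forall\,(\psi,v)\in X,
$$

*where $F_0,F\in L^2$ and $\nu$ is a finite signed Borel measure. Then $\pi=(Q,p)\in P_M\times P_T$. Moreover, $p\in W^{1,s}(\Omega)$ and $\operatorname{curl}Q\in L^s(O;\mathbb C^3)$ for all $1\le s<3/2$.*

*Proof.* Write $\pi=(\pi_M,\pi_T)$. The functional $v\mapsto\langle\pi,\mathcal Rv\rangle$ is bounded on $\mathcal C(\overline\Omega)$, so it is a measure. Taking $\psi=0$, we obtain a measure $\tilde\nu$ with

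$$
\langle\pi_T,Lv\rangle=\int_\Omega F\cdot\nabla v+\int_{\overline\Omega}v\,d\tilde\nu .\tag{4.3}
$$

By Lemma A.2(iii), the right-hand side is bounded by $C\|\mathcal Dv\|_w$ for some $w\in\mathcal W$. Lemma A.3 gives $\pi_T=p\in P_T$ with $\|\mathcal Dp\|_{1/w}<\infty$. Taking $v=0$, we now obtain

$$
\langle\pi_M,M\psi\rangle=\int_OF_0\cdot\psi+\int_\Omega p\,r\operatorname{curl}H\cdot\operatorname{curl}\psi .\tag{4.4}
$$

By Lemma A.2(i), this is bounded by $C\|\mathcal D\psi\|_w$. Lemma A.3 gives $\pi_M=Q\in P_M$.

The right-hand sides of (4.3) and then (4.4) satisfy the same bounds in the larger spaces formed with any $\lambda'\in(1,\lambda)$. The functions obtained from Lemma A.3 in those spaces act on $L^2\times L^\infty$ in the same way as $p$ and $Q$, so they equal $p$ and $Q$. Letting $\lambda'\downarrow1$ in (2.1) completes the proof. ∎

Let $\mathcal Z(h)$ be the set of all $(\mathbf x,u)\in X\times\mathcal U_{ad}$ satisfying (3.1). It is compact by Theorem 3.2.

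**Definition 4.3** (regular point). A point $(\mathbf x,u)\in\mathcal Z(h)$ is *regular* if

$$
\mathcal A'(\mathbf x)X-\mathbb R_+\mathcal E(\mathcal U_{ad}-u)=Y.\tag{4.5}
$$

This condition does not involve the state constraints. By Theorem 4.1, it always holds for one-way coupling. In general, the range of $\mathcal A'(\mathbf x)$ is closed and has finite codimension. Separation in the quotient space shows that (4.5) fails if and only if there is $\pi\in Y^*\setminus\{0\}$ with

$$
\pi\circ\mathcal A'(\mathbf x)=0,\qquad\langle\pi,\mathcal E(u'-u)\rangle\ge0\quad\forall\,u'\in\mathcal U_{ad}.\tag{4.6}
$$

**Theorem 4.4.** *Let (A1)–(A4) hold, and let $\mathcal G$ be the set of $h\in L^\infty_+$ for which all points of $\mathcal Z(h)$ are regular. Then $\mathcal G$ is relatively open in $L^\infty_+$. If $\ell\ge n+1$, it is also dense in $L^\infty_+$.*

*Proof.* Let $h_k\to h$ in $L^\infty_+$, and let $(\mathbf x_k,u_k)\in\mathcal Z(h_k)$ satisfy (4.6) with $\|\pi_k\|=1$. By Theorem 3.2(ii), we may assume $(\mathbf x_k,u_k)\to(\mathbf x,u)\in\mathcal Z(h)$. Then $\pi_k\circ\mathcal A'(\mathbf x)\to0$ in norm. Since $\mathcal A'(\mathbf x)$ is Fredholm, a subsequence of $\pi_k$ converges in norm. Its limit is a nonzero solution of (4.6). Hence the complement of $\mathcal G$ is closed.

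For density, it suffices to approximate a source $h_0$ with $\operatorname{ess\,inf}h_0>0$. At each point of $\mathcal Z(h_0)$ we have

$$
\mathcal A'(\mathbf x)X+L^\infty(\Omega)=Y .
$$

Indeed, the left-hand side contains a closed subspace of finite codimension, so it is closed. A functional annihilating it has the form $(Q,p)$ by Theorem 4.2, and $\int p\eta=0$ for all $\eta\in L^\infty(\Omega)$. Thus $p=0$, and (4.4) gives $Q=0$.

At each point, finitely many elements of $L^\infty(\Omega)$ suffice in this identity, and surjectivity is an open condition. By Theorem 3.2(ii), there are therefore a finite-dimensional space $\mathbb L\subset L^\infty(\Omega)$ and a small open ball $\mathbb B\subset\mathbb L$ about zero such that $h_0+\overline{\mathbb B}\subset L^\infty_+$ and

$$
\mathcal A'(\mathbf x)X+\mathbb L=Y\qquad\text{whenever }(\mathbf x,u)\in\mathcal Z(h_0+\eta),\ \eta\in\mathbb B.\tag{4.7}
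$$

Let $\mathcal F$ be a relatively open face of the box $\mathcal U_{ad}$, of dimension $d\in\{0,\dots,n\}$ and with direction space $T_{\mathcal F}$. By (4.7) and Theorem 4.1, the set

$$
\{(\mathbf x,u,\eta)\in X_+\times\mathcal F\times\mathbb B:\ \mathcal A(\mathbf x)=\mathcal Eu+h_0+\eta\}
$$

is a $\mathcal C^{n+1}$ manifold of dimension $d+\dim\mathbb L$. It is second countable because it lies in a compact metric space. Since $n+1>d$, Sard's theorem applies to its projection onto $\mathbb L$.

Almost every $\eta\in\mathbb B$ is thus a regular value for all the finitely many faces. For such $\eta$, every $(\mathbf x,u)\in\mathcal Z(h_0+\eta)$ with $u\in\mathcal F$ satisfies $\mathbb L\subset\mathcal A'(\mathbf x)X-\mathcal ET_{\mathcal F}$. Together with (4.7) and $T_{\mathcal F}\subset\mathbb R_+(\mathcal U_{ad}-u)$, this gives (4.5). ∎

## 5. Optimal control problem

Problem $(\mathrm P_t)$ consists in minimizing $J$ over the points of $\mathcal Z(h)$ with $g(y)\le t$, where

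$$
g(y):=\max_{\overline\Omega}\max\{y_a-y,\ y-y_b\}.
$$

**Theorem 5.1.** *Under (A1)–(A3), problem $(\mathrm P_t)$ has a solution whenever it has a feasible point.*

*Proof.* The feasible set is compact, and $J$ is continuous on it. ∎

Local solutions are understood in the topology of $X\times\mathbb R^n$. Since $\mathcal Z(h)$ is compact, any weaker Hausdorff topology gives the same notion. For one-way coupling, it is the notion of a local solution $u^*\in\mathbb R^n$ used in [DKSTY11]. Below, the coefficients are evaluated at $(x,y^*(x))$.

**Definition 5.2** (multipliers). A *multiplier* at a feasible point $(H^*,y^*,u^*)$ of $(\mathrm P_t)$ is a nonzero tuple $(\alpha,\nu_a,\nu_b,Q,p)$ that satisfies (5.1)–(5.4). Here $\alpha\in\{0,1\}$, the $\nu_a,\nu_b$ are nonnegative finite Borel measures on $\overline\Omega$, and $(Q,p)\in P_M\times P_T$. The adjoint equations are, for all $(\psi,v)\in X$,

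$$
\int_Oi\omega\mu\psi\cdot Q+r\operatorname{curl}\psi\cdot\operatorname{curl}Q=\int_\Omega p\,r\operatorname{curl}H^*\cdot\operatorname{curl}\psi+\alpha\rho\int_O(H^*-H_d)\cdot\psi,\tag{5.1}
$$

$$
\begin{aligned}
&\int_\Omega(\kappa\nabla v+v\,\kappa_y\nabla y^*)\cdot\nabla p+4\int_\Sigma G(\sigma(y^*)^3v)\,p+4\int_\Gamma\varepsilon\sigma(y^*)^3vp\\
&\quad+\int_\Omega v\Big(i\omega\mu_yH^*\cdot Q+r_y\operatorname{curl}H^*\cdot\big(\operatorname{curl}Q-\tfrac12p\operatorname{curl}H^*\big)\Big)\\
&\qquad=\alpha\int_\Omega(\nabla y^*-z)\cdot\nabla v+\int_{\overline\Omega}v\,d(\nu_b-\nu_a).
\end{aligned}\tag{5.2}
$$

The complementarity conditions are

$$
\int_{\overline\Omega}(y_a-t-y^*)\,d\nu_a=\int_{\overline\Omega}(y^*-y_b-t)\,d\nu_b=0,\tag{5.3}
$$

and the variational inequality is

$$
(\alpha\beta u^*+\gamma)\cdot(u-u^*)\ge0\quad\forall\,u\in\mathcal U_{ad},\qquad\gamma_j:=\int_Oe_j\cdot\operatorname{curl}Q.\tag{5.4}
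$$

The multiplier is *normal* if $\alpha=1$.

All these integrals converge absolutely, by the definition of $P_\bullet$ and Lemma A.2. The test functions include $\mathcal C^1(\overline\Omega)$ in (5.2) and the Lipschitz continuous fields of $V_M$ in (5.1).

**Definition 5.3** (linearized Slater condition). A feasible point $(\mathbf x^*,u^*)$ satisfies the *linearized Slater condition* if there are $u_0\in\mathcal U_{ad}$ and $(\psi,v)\in X$ such that

$$
\mathcal A'(\mathbf x^*)(\psi,v)=\mathcal E(u_0-u^*),\qquad y_a-t<y^*+v<y_b+t\quad\text{in }\overline\Omega.
$$

**Theorem 5.4** (first order necessary optimality conditions). *Let (A1)–(A4) hold.*

(i) *For every $t$, every local solution of $(\mathrm P_t)$ has a multiplier. Every multiplier satisfies $p\in W^{1,s}(\Omega)$ and $\operatorname{curl}Q\in L^s$ for all $1\le s<3/2$.*

(ii) *If the local solution is regular and satisfies the linearized Slater condition, then all its multipliers are normal.*

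(iii) *There is a Lebesgue null set $\mathcal N\subset\mathbb R$, depending only on the data of the problem, such that for $t\notin\mathcal N$ every regular local solution of $(\mathrm P_t)$ has a normal multiplier.*

*Proof.* Let $(\mathbf x^*,u^*)$ be a local solution with objective value $J^*$. For $\pi\in Y^*$, consider

$$
\mathscr L:=\alpha J-\langle\pi,\mathcal A(\mathbf x)-\mathcal Eu-h\rangle+\int_{\overline\Omega}(y_a-t-y)\,d\nu_a+\int_{\overline\Omega}(y-y_b-t)\,d\nu_b .
$$

If $\partial_{\mathbf x}\mathscr L=0$ at $(\mathbf x^*,u^*)$, then Theorem 4.2 shows that $\pi=(Q,p)\in P_M\times P_T$, with the stated integrability. By (4.1), the equation $\partial_{\mathbf x}\mathscr L=0$ is then (5.1)–(5.2). The inequality $\partial_u\mathscr L\,(u-u^*)\ge0$ is (5.4). It thus suffices to find multipliers with $\pi\in Y^*$.

We use the following theorem of Zowe and Kurcyusz [ZK79]. Let $\bar\zeta$ be a local minimizer of a $\mathcal C^1$ function on $\{\zeta\in\mathbb D:\Psi(\zeta)\in\mathbb K\}$. Here $\Psi$ is a $\mathcal C^1$ map between Banach spaces, $\mathbb D$ is closed and convex, and $\mathbb K$ is a closed convex cone. If

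$$
\Psi'(\bar\zeta)\,\mathbb R_+(\mathbb D-\bar\zeta)-\mathbb K+\mathbb R_+\Psi(\bar\zeta)\quad\text{is the whole target space,}\tag{5.5}
$$

then a Lagrange multiplier exists.

*Step 1: Proof of (i).* If the point is not regular, take $\pi$ from (4.6), together with $\alpha=0$ and $\nu_a=\nu_b=0$.

Suppose now that the point is regular. The triple $(\mathbf x^*,u^*,0)$ locally minimizes $s\in\mathbb R$ subject to (3.1), $u\in\mathcal U_{ad}$, and

$$
J-J^*\le s,\qquad y_a-t-s\le y\le y_b+t+s .
$$

Indeed, a nearby feasible point with $s<0$ would contradict local optimality for $(\mathrm P_t)$. We pose the pointwise inequalities in $\mathcal C(\overline\Omega)$.

Condition (5.5) holds for this problem. By (4.5), the linearized state equation can be solved for any right-hand side. The linearized inequalities are then satisfied, for any right-hand sides, by taking the increment of $s$ large. We obtain $\pi$ and $\alpha,\nu_a,\nu_b\ge0$ satisfying (5.3) and the stationarity conditions for $\mathscr L$. Stationarity in $s$ gives

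$$
\alpha+\nu_a(\overline\Omega)+\nu_b(\overline\Omega)=1 .
$$

If $\alpha>0$, we divide the multiplier by $\alpha$.

*Step 2: Proof of (ii).* Suppose that $\alpha=0$, and take $u_0$ and $(\psi,v)$ from Definition 5.3. Then

$$
0\le\langle\pi,\mathcal E(u_0-u^*)\rangle=\langle\pi,\mathcal A'(\mathbf x^*)(\psi,v)\rangle=\int_{\overline\Omega}v\,d(\nu_b-\nu_a).
$$

By (5.3), the last integral equals

$$
\int_{\overline\Omega}(y^*+v-y_b-t)\,d\nu_b+\int_{\overline\Omega}(y_a-t-y^*-v)\,d\nu_a .
$$

Both integrands are negative, so $\nu_a=\nu_b=0$. Thus $\pi$ satisfies (4.6), and regularity forces $\pi=0$. This contradicts the nontriviality of the multiplier.

*Step 3: Proof of (iii).* Let $\{\mathcal O_k\}$ be a countable base for the topology of $\mathcal Z(h)$, and put

$$
\Phi_k(t):=\inf\{J(u,H,y):\ (\mathbf x,u)\in\mathcal O_k,\ g(y)\le t\}\in[0,\infty].
$$

Each $\Phi_k$ is nonincreasing. By Lebesgue's theorem, it has a finite right derivative at almost every point where it is finite. Let $\mathcal N$ be the union of the exceptional sets over all $k$.

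Let $t\notin\mathcal N$, and let $(\mathbf x^*,u^*)$ be a regular local solution of $(\mathrm P_t)$. It lies in some $\mathcal O_k$ for which $\Phi_k(t)=J^*$. There is therefore a constant $C_0$ such that

$$
\Phi_k(t+s)\ge J^*-C_0s\quad\text{for all small }s\ge0 .
$$

Consequently, $(\mathbf x^*,u^*,0)$ locally minimizes $J+C_0s$ subject to (3.1) and

$$
u\in\mathcal U_{ad},\qquad s\ge0,\qquad y_a-t-s\le y\le y_b+t+s .
$$

Condition (5.5) holds as in Step 1, where only nonnegative increments of $s$ were needed. The resulting multiplier has $\alpha=1$. ∎

**Corollary 5.5** (one-way coupling). *Let (A1)–(A4) hold, and let $r$ and $\mu$ be independent of $y$. Let $u^*$ be a local solution of $(\mathrm P_t)$ with state $(H^*,y^*)$. Assume one of the following:*

(a) *the linearized Slater condition holds;*

(b) *$t$ lies outside the null set $\mathcal N$;*

(c) *$0\in\mathcal U_{ad}$, and both $\mathcal S_2(0)<y_b+t$ and $y^*>y_a-t$ hold in $\overline\Omega$.*

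*Then there are measures $\nu_a,\nu_b\ge0$ and $p\in P_T$, with $p\in W^{1,s}(\Omega)$ for all $1\le s<3/2$, that satisfy (5.2)–(5.3) with $\alpha=1$ and $r_y=\mu_y=0$. Moreover,*

$$
u^*=\mathbb P_{\mathcal U_{ad}}(-\gamma/\beta),\qquad\gamma_j=\int_\Omega p\,r\operatorname{curl}H^*\cdot\operatorname{curl}H_j+\rho\int_O(H^*-H_d)\cdot H_j,\tag{5.6}
$$

*where $\mathbb P_{\mathcal U_{ad}}$ is the Euclidean projection. For given $\nu_a$ and $\nu_b$, equation (5.2) has exactly one solution in $P_T$.*

*Proof.* All points are regular, so Theorem 5.4 gives a normal multiplier in cases (a) and (b).

We show that (c) implies (a). Put $f=r\operatorname{curl}H^*\cdot\operatorname{curl}H^*\ge0$. If $f=0$ a.e. in $\Omega$, then $y^*=\mathcal S_2(0)$ by uniqueness, and we take $u_0=u^*$. Otherwise, $v_1=\mathcal S_2'(u^*)u^*$ solves (B.1) with this $f$ and the coefficients (4.2). Lemma B.2 gives $\min v_1>0$. For small $\tau>0$, the control $u_0=(1-\tau)u^*$ then satisfies Definition 5.3 with $v=-\tau v_1$.

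Taking $\psi=H_j$ in (5.1) gives the formula for $\gamma_j$, and (5.4) is equivalent to the projection formula. Finally, $\mathcal A'(\mathbf x^*)$ is a triangular isomorphism. The left-hand side of (5.2) is therefore the pairing of $p$ with the image of $v$ under an isomorphism from $X_T$ onto $Y_T$. Since $P_T\subset Y_T^*$, the solution is unique. ∎

Case (a) with $t=0$ and $h=0$ gives the optimality system of [DKSTY11, Theorem 5.5] without the assumptions on the interfaces. Case (c) covers the situation in which the coils can be switched off and only the upper temperature bound is active. The weighted class $P_T$ matters for the last assertion: with discontinuous coefficients, adjoint equations with measure data can have several solutions in $W^{1,s}$ [MPS11].

**Corollary 5.6** (temperature-dependent $r$ and $\mu$). *Let (A1)–(A4) hold with $\ell=n+1$. There is a relatively open and dense set $\mathcal G\subset L^\infty_+$ such that, for each $h\in\mathcal G$ and almost every $t\in\mathbb R$, every local solution of $(\mathrm P_t)$ has a normal multiplier.*

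*Proof.* Combine Theorem 4.4 with Theorem 5.4(iii). ∎

*Remark 5.7.* The null set cannot be omitted, even for one-way coupling. Take $n=1$, $\mathcal U_{ad}=[0,1]$, and data with $\operatorname{curl}H_1\not\equiv0$ in $\Omega$. Let $y_a=0$, $y_b=\mathcal S_2(0)$, $H_d=H_1$, and $\rho>0$. By Lemma B.2, $\mathcal S_2'(u)>0$ in $\overline\Omega$ for $u>0$. Hence $u^*=0$ is the only feasible control of $(\mathrm P_0)$. A normal multiplier would have $\gamma_1=-\rho\|H_1\|_{L^2}^2<0$, in contradiction to (5.4).

## Appendix A. Tools in weighted spaces

### A.1. The Neumann problem

**Lemma A.1.** *There is $\lambda_0\in(1,3(1-2/q)]$ such that the following holds for each $\lambda\in(1,\lambda_0)$. Let $D$ be $\Omega$ or a component of $O_c$, let $A$ be admissible, and let $F\in L^2(D)^3$. If $v\in H^1(D)$ satisfies*

$$
\int_DA\nabla v\cdot\nabla\phi=\int_DF\cdot\nabla\phi\qquad\forall\,\phi\in H^1(D),
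$$

*then $\|\nabla v\|_w\le C\|F\|_w$ for all $w\in\mathcal W$, with $C$ independent of $A$ and $w$.*

*Proof.* Put $d=\operatorname{diam}O$. We use the following form of De Giorgi's theorem. There are $\lambda_0>1$ and $C$, depending only on the geometry and $\Lambda$, such that if $\xi\in\overline O$ and $F=0$ in $D\cap B_R(\xi)$, then

$$
\int_{D\cap B_\varrho(\xi)}|\nabla v|^2\le C(\varrho/R)^{\lambda_0}\int_{D\cap B_R(\xi)}|\nabla v|^2\qquad(0<\varrho\le R\le d).\tag{A.1}
$$

For interior balls, see [HL11, Chapter 4]. Near $\partial D$, a bi-Lipschitz flattening and even reflection reduce (A.1) to the interior case; compare [GR01]. For $\xi\notin\overline D$, one passes to a nearest point of $\overline D$. We decrease $\lambda_0$ so that $\lambda_0\le3(1-2/q)$.

By Tonelli's theorem, it suffices to treat $w=|x-\xi|^{-\lambda}$. Let

$$
S_k=\{x\in D:\ 2^{-k-1}d<|x-\xi|\le2^{-k}d\},\qquad k\ge0,
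$$

and let $v_k$ solve the problem with datum $F\chi_{S_k}$. Then $\nabla v=\sum_k\nabla v_k$ in $L^2$. The energy estimate and (A.1) give

$$
\|\nabla v_k\|_{L^2(S_j)}\le C\min\{1,2^{-(j-k)\lambda_0/2}\}\,\|F\|_{L^2(S_k)} .
$$

Therefore

$$
2^{j\lambda/2}\|\nabla v\|_{L^2(S_j)}\le C\sum_kc_{j-k}\,2^{k\lambda/2}\|F\|_{L^2(S_k)},\qquad c_l:=\min\{2^{l\lambda/2},2^{-l(\lambda_0-\lambda)/2}\}.
$$

The sequence $(c_l)_{l\in\mathbb Z}$ is summable. Young's inequality for square summable sequences proves the claim. ∎

### A.2. Heat sources and measures

For $f\ge0$ on $\Omega$, put $I[f](x)=\int_\Omega f(a)|x-a|^{-2}\,da$. We use the standard potential estimate

$$
|\phi(a)|\le C\|\phi\|_{L^1(\Omega)}+C\int_\Omega|\nabla\phi(x)|\,|x-a|^{-2}\,dx,\qquad\phi\in W^{1,1}(\Omega).\tag{A.2}
$$

It follows by comparing mean values over a chain of balls that shrink to $a$ inside an interior cone. It holds for a.a. $a$, and for every $a\in\overline\Omega$ if $\phi\in\mathcal C(\overline\Omega)$. In particular,

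$$
\int_\Omega f|\phi|\le C\|f\|_{L^1}\|\phi\|_{L^2}+C\int_\Omega I[f]\,|\nabla\phi|.\tag{A.3}
$$

**Lemma A.2.**

(i) *For $F\in\mathcal K$, $w\in\mathcal W$, measurable $F'$, and $\phi\in W^{1,1}(\Omega)$,*

$$
\int_\Omega|F||F'||\phi|\le C\|F\|_{\mathcal K}\|F'\|_w\|\mathcal D\phi\|_{1/w}.
$$

(ii) *The product $(F,F')\mapsto F\cdot F'$ is a bounded bilinear map from $\mathcal K\times\mathcal K$ to $Y_T$. Surface integration defines a bounded map from $L^\infty(\Sigma\cup\Gamma)$ to $Y_T$. In both cases, the pairing with $p\in P_T$ is given by the same integral.*

(iii) *For each finite signed measure $\nu$ on $\overline\Omega$ there is $w\in\mathcal W$ such that $|\int v\,d\nu|\le C\|\nu\|\,\|\mathcal Dv\|_w$ for all $v\in X_T$.*

(iv) *Let $f\ge0$ and $N=\sup_\xi\int_\Omega f|x-\xi|^{-\lambda}dx<\infty$. For measurable $S\subset\Omega$ and $\phi\in V_T$,*

$$
\Big(\int_Sf|\phi|\Big)^2\le CN^{1/\lambda}\Big(\int_Sf\Big)^{2-1/\lambda}\|\phi\|_{H^1}^2 .
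$$

*Proof.* By scaling, for $1<\vartheta<3$,

$$
\int_{\mathbb R^3}|x-a|^{\vartheta-4}|x-\xi|^{-\vartheta}\,dx=c_\vartheta|a-\xi|^{-1}.\tag{A.4}
$$

(i) Let $f=|F||F'|$. The Cauchy–Schwarz inequality gives

$$
I[f](x)^2\le\|F\|_{\mathcal K}^2\int_\Omega|F'(a)|^2|x-a|^{\lambda-4}\,da .
$$

By (A.4) with $\vartheta=\lambda$, and since $|a-\xi|^{-1}\le C|a-\xi|^{-\lambda}$ on $\overline O$, we have $\int|x-a|^{\lambda-4}w(x)\,dx\le Cw(a)$. Hence

$$
\|I[f]\|_w\le C\|F\|_{\mathcal K}\|F'\|_w,\tag{A.5}
$$

and (i) follows from (A.3).

(ii) Let $F,F'\in\mathcal K$ and $f=|F||F'|$. By (A.5), $\|I[f]\|_{\mathcal K}\le C\|F\|_{\mathcal K}\|F'\|_{\mathcal K}$. The potential is bounded if $F$ and $F'$ are bounded, so $I[f]\in\mathcal K$ by approximation.

By (A.3) and the Hahn–Banach theorem in $L^2\times L^1(I[f]\,dx)^3$, the functional $\phi\mapsto\int(F\cdot F')\phi$ is represented by a pair $(\tilde F_0,\tilde F)$ with

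$$
\|\tilde F_0\|_{L^2}\le C\|f\|_{L^1},\qquad|\tilde F|\le C\,I[f]\quad\text{a.e.}
$$

By (K3), this proves the first assertion.

Traces are bounded from $W^{1,1}(\Omega)$ to $L^1(\Sigma\cup\Gamma)$. A bounded surface density is therefore represented by a pair of bounded functions. Finally, both kinds of integrals are continuous with respect to $\|\mathcal D\phi\|_{1/w}$, by (i) and (2.1). They thus extend to $P_T$.

(iii) Since $4-\lambda<3$, estimate (A.2) and the Cauchy–Schwarz inequality give

$$
|v(a)|^2\le C\|v\|_{L^2}^2+C\int_\Omega|\nabla v|^2|x-a|^{-\lambda}\,dx .
$$

For $\nu\neq0$, integrate with respect to $m=|\nu|/\|\nu\|$, and let $w$ be the weight generated by $m$.

(iv) Apply (A.3) to $f\chi_S$. By (A.4) with $\vartheta=2$ and Hölder's inequality,

$$
\|f\chi_S\|_{L^1}^2+\|I[f\chi_S]\|_{L^2}^2\le C\int_S\int_S\frac{f(a)f(a')}{|a-a'|}\,da\,da'\le CN^{1/\lambda}\Big(\int_Sf\Big)^{2-1/\lambda}.\qquad∎
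$$

### A.3. A representation lemma

**Lemma A.3.** *Let $B=L$ or $B=M$, let $\pi\in Y_\bullet^*$, and let $w\in\mathcal W$. If $|\langle\pi,Bv\rangle|\le C\|\mathcal Dv\|_w$ for all $v\in X_\bullet$, then $\pi=p\in P_\bullet$, and the weight $w$ can be used in the definition of $P_\bullet$.*

*Proof.* By the Hahn–Banach and Riesz theorems, there is a pair $\mathbf R$ with $\|\mathbf R\|_{1/w}<\infty$ such that $\langle\pi,Bv\rangle=\int\mathbf R\cdot\mathcal Dv$ on $X_\bullet$. Truncation gives $\mathbf R_k\in L^2\times L^2$ with $\|\mathbf R_k-\mathbf R\|_{1/w}\to0$. Since the transpose of $B:V_\bullet\to V_\bullet^*$ is an isomorphism, there are $p_k\in V_\bullet$ with

$$
\langle Bv,p_k\rangle=\int\mathbf R_k\cdot\mathcal Dv\qquad\forall\,v\in V_\bullet .
$$

Let $\|\mathbf F\|_w\le1$ and $v=B^{-1}\mathbf F$. By (3.3),

$$
\int\mathbf F\cdot\mathcal D(p_k-p_l)=\int(\mathbf R_k-\mathbf R_l)\cdot\mathcal Dv\le C\|\mathbf R_k-\mathbf R_l\|_{1/w}.
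$$

Taking the supremum over $\mathbf F$ shows that $\mathcal Dp_k$ is a Cauchy sequence for $\|\cdot\|_{1/w}$. By (2.1), its limit is $\mathcal Dp$ for some $p\in P_\bullet$. For $\mathbf F\in L^2\times\mathcal K$ we have $v=B^{-1}\mathbf F\in X_\bullet$, and therefore

$$
\int\mathbf F\cdot\mathcal Dp=\int\mathbf R\cdot\mathcal Dv=\langle\pi,\mathbf F\rangle .\qquad∎
$$

## Appendix B. Maximum principles for the radiation operator

**Lemma B.1.** *Let (A3) hold, $y\in L^\infty(\Sigma)$, and $s\in\mathbb R$. Then $\int_\Sigma G(|y|^3y)\phi\ge0$ for $\phi=\max(y-s,0)$ and for $\phi=\min(y-s,0)$.*

*Proof.* Let $\chi_\tau$ be the indicator function of $\{y>\tau\}$. Since $0\le\mathbb H\chi_\tau\le1$, the function $G\chi_\tau$ is nonnegative on $\{y>\tau\}$ and nonpositive elsewhere. As $G$ is self-adjoint and $G1=0$,

$$
\int_\Sigma G(|y|^3y)\chi_\tau=\int_\Sigma G(|y|^3y)(\chi_\tau-1)=\int_\Sigma(|y|^3y-|\tau|^3\tau)\,G\chi_\tau\ge0 .
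$$

Integrate the first expression over $\tau>s$ and the second over $\tau<s$. ∎

The first part of the next proof is the truncation argument of [KL96, CT09], in the form adapted to radiation in [DKSTY11, Theorem 4.3]. The second part uses Moser's logarithmic substitution.

**Lemma B.2.** *Let (A1) and (A3) hold, and let $A$ be admissible. Let $b\in L^2(\Omega)^3$, $0\le f\in L^1(\Omega)$, and $0\le c\in L^\infty(\Sigma\cup\Gamma)$ with $\operatorname{ess\,inf}_\Gamma c>0$. Suppose that $v\in X_T$ satisfies*

$$
\int_\Omega(A\nabla v+vb)\cdot\nabla\phi+\int_\Sigma G(cv)\phi+\int_\Gamma cv\phi=\int_\Omega f\phi\qquad\forall\,\phi\in V_T\cap L^\infty(\Omega).\tag{B.1}
$$

*Then $v\ge0$. If, in addition, $b\in\mathcal K$ and $f\not\equiv0$, then $\min_{\overline\Omega}v>0$.*

*Proof.* Put $\tilde v=-v$ and $\phi_\delta=\min(\max(\tilde v,0),\delta)$ for $\delta>0$. On $\Sigma$ we have $G\phi_\delta\ge0$ where $\tilde v\ge\delta$, and $G\phi_\delta\le0$ where $\tilde v\le0$. Moreover, $|G\phi_\delta|\le\delta$. Thus

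$$
\int_\Sigma G(c\tilde v)\phi_\delta=\int_\Sigma c\tilde v\,G\phi_\delta\ge-C\delta^2\operatorname{meas}(\Sigma\cap\{0<\tilde v<\delta\}).
$$

Testing (B.1) with $\phi_\delta$ and using the inequalities of Friedrichs and Young, we obtain

$$
\|\phi_\delta\|_{H^1}^2\le C\delta^2\Big(\int_{\Omega\cap\{0<\tilde v<\delta\}}|b|^2+\operatorname{meas}(\Sigma\cap\{0<\tilde v<\delta\})\Big)=o(\delta^2).
$$

Hence $\operatorname{meas}(\Omega\cap\{\tilde v\ge\delta\})\le\delta^{-2}\|\phi_\delta\|_{L^2}^2\to0$ as $\delta\downarrow0$. This proves $v\ge0$.

Now let $b\in\mathcal K$ and $f\not\equiv0$, so that $v\not\equiv0$. For $0<\delta\le1$, put

$$
\varphi=-\log(v+\delta),\qquad b_\delta=\frac{v}{v+\delta}\,b .
$$

Test (B.1) with $\phi/(v+\delta)$, where $0\le\phi\in V_T\cap L^\infty(\Omega)$. Since $G(cv)\le cv$ and $f\ge0$,

$$
\int_\Omega(-A\nabla\varphi+b_\delta)\cdot(\nabla\phi+\phi\nabla\varphi)+\int_{\Sigma\cup\Gamma}c\phi\ge0 .
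$$

Young's inequality gives

$$
\int_\Omega A\nabla\varphi\cdot\nabla\phi+\frac1{2\Lambda}\int_\Omega|\nabla\varphi|^2\phi\le\int_\Omega b_\delta\cdot\nabla\phi+\frac\Lambda2\int_\Omega|b|^2\phi+\int_{\Sigma\cup\Gamma}c\phi=:\langle F_\delta,\phi\rangle .
$$

The choice $\phi=1$ bounds $\nabla\varphi$ in $L^2$, uniformly in $\delta$. Moreover, $\varphi$ is uniformly bounded on the set $\{v>\frac12\max v\}$, which has positive measure. By Poincaré's inequality, $\varphi$ is uniformly bounded in $L^2(\Omega)$.

By (K3) and Lemmas A.2 and 3.3, the functions $\zeta_\delta=L^{-1}(F_\delta+\varphi)$ are bounded in $X_T$, and hence in $\mathcal C(\overline\Omega)$. We have $\langle L(\varphi-\zeta_\delta),\phi\rangle\le0$ for all $\phi$ as above. Taking $\phi=\max(\varphi-\zeta_\delta,0)$ yields $\varphi\le\zeta_\delta\le C$. Letting $\delta\downarrow0$ gives $v\ge e^{-C}$. ∎

## REFERENCES

[AX04] D. R. Adams and J. Xiao, *Nonlinear potential analysis on Morrey spaces and their capacities*, Indiana Univ. Math. J., 53 (2004), pp. 1629–1663.

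[Alb18] G. S. Alberti, *Hölder regularity for Maxwell's equations under minimal assumptions on the coefficients*, Calc. Var. Partial Differential Equations, 57 (2018); arXiv:1604.03741.

[BC95] J. F. Bonnans and E. Casas, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim., 33 (1995), pp. 274–298.

[CT09] E. Casas and F. Tröltzsch, *First- and second-order optimality conditions for a class of optimal control problems with quasilinear elliptic equations*, SIAM J. Control Optim., 48 (2009), pp. 688–718.

[Cla76] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[CM10] M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z., 265 (2010), pp. 297–320.

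[DKSTY11] P.-É. Druet, O. Klein, J. Sprekels, F. Tröltzsch, and I. Yousept, *Optimal control of three-dimensional state-constrained induction heating problems with nonlocal radiation effects*, SIAM J. Control Optim., 49 (2011), pp. 1707–1736.

[ERS07] J. Elschner, J. Rehberg, and G. Schmidt, *Optimal regularity for elliptic transmission problems including $\mathcal C^1$ interfaces*, Interfaces Free Bound., 9 (2007), pp. 233–252.

[GR01] J. A. Griepentrog and L. Recke, *Linear elliptic boundary value problems with non-smooth data: Normal solvability on Sobolev–Campanato spaces*, Math. Nachr., 225 (2001), pp. 39–74.

[GR06] K. Gröger and L. Recke, *Applications of differential calculus to quasilinear elliptic boundary value problems with non-smooth data*, NoDEA Nonlinear Differential Equations Appl., 13 (2006), pp. 263–285.

[HL11] Q. Han and F. Lin, *Elliptic Partial Differential Equations*, 2nd ed., American Mathematical Society, Providence, RI, 2011.

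[KK11] K. Kang and S. Kim, *Elliptic systems with measurable coefficients of the type of Lamé system in three dimensions*, J. Differential Equations, 251 (2011); arXiv:1011.3874.

[Kel74] R. B. Kellogg, *On the Poisson equation with intersecting interfaces*, Applicable Anal., 4 (1974/75), pp. 101–129.

[KS80] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[KL96] M. Křížek and L. Liu, *On a comparison principle for a quasilinear elliptic boundary value problem of a nonmonotone type*, Appl. Math., 24 (1996), pp. 97–107.

[MMR17] H. Meinlschmidt, C. Meyer, and J. Rehberg, *Optimal control of the thermistor problem in three spatial dimensions, Parts 1 and 2*, SIAM J. Control Optim., 55 (2017); arXiv:1603.04305.

[MPS11] C. Meyer, L. Panizzi, and A. Schiela, *Uniqueness criteria for the adjoint equation in state-constrained elliptic optimal control*, Numer. Funct. Anal. Optim., 32 (2011), pp. 983–1007.

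[MPT06] C. Meyer, P. Philip, and F. Tröltzsch, *Optimal control of a semilinear PDE with nonlocal radiation interface conditions*, SIAM J. Control Optim., 45 (2006), pp. 699–721.

[MY09] C. Meyer and I. Yousept, *State-constrained optimal control of semilinear elliptic equations with nonlocal radiation interface conditions*, SIAM J. Control Optim., 48 (2009), pp. 734–755.

[ST79] J.-C. Saut and R. Temam, *Generic properties of nonlinear boundary value problems*, Comm. Partial Differential Equations, 4 (1979), pp. 293–319.

[TY12] F. Tröltzsch and I. Yousept, *PDE-constrained optimization of time-dependent 3D electromagnetic induction heating by alternating voltages*, ESAIM Math. Model. Numer. Anal., 46 (2012), pp. 709–729.

[Vex26] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, preprint, arXiv:2611.36641, 2026.

[You10] I. Yousept, *Optimal control of a nonlinear coupled electromagnetic induction heating system with pointwise state constraints*, Ann. Acad. Rom. Sci. Ser. Math. Appl., 2 (2010), pp. 45–77.

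[ZK79] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
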